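\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mthree}{M\textsuperscript{3}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\hw}{\hat{\bm{w}}}
\newcommand{\cA}{\mathcal{A}}

\title{Multiplicative updates for non-negative kernel SVM\\ can take exponential time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that MUNK and \Mthree, two multiplicative algorithms for support vector machines (SVM), can need exponential time on data that the perceptron separates in polynomial time. For every large $n$ we construct $n$ non-negative vectors that are linearly separable with margin $n^{-O(1)}$. From any start with entries in $[1/n,n]$, each of the first $2^n$ iterates misclassifies at least a fifth of them and attains at most a $1/n$ fraction of the optimal dual value. With polynomially more points and the all-ones start, the same holds for the homogeneous polynomial kernel of any fixed degree. Running averages of the iterates also misclassify a fifth of the data. In contrast, for every non-negative kernel and all data separable with margin $\gamma$, a geometric average along the MUNK trajectory separates the data after $O(\gamma^{-2}\log(n/\gamma))$ iterations from a normalized uniform start.
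\end{abstract}

\section{Introduction}

Training a support vector machine (SVM) amounts to minimizing a convex quadratic function of non-negative coefficients. When the data are separable with margin $\gamma$, very simple learning rules have guarantees polynomial in $1/\gamma$. The perceptron, for example, separates the training set after at most $1/\gamma^2$ corrections~\cite{novikoff}.

Multiplicative updates are an attractive way to train an SVM, since they need neither a learning rate nor a working set. Sha, Saul and Lee~\cite{ssl} introduced the \Mthree{} algorithm, which converges to the optimum when the Hessian is positive definite~\cite{slsl}. Potluru et al.~\cite{munk} related SVM to non-negative matrix factorization~\cite{leeseung} and obtained the simpler MUNK algorithm for non-negative kernels. Both groups report that a good classifier appears quickly. Both also bound, in terms of the margin, the rate at which a non-support coefficient decays near the optimum. These local bounds do not say how long it takes to reach a good classifier from an ordinary start, or whether that time is polynomial.

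There is reason to expect that it is. Related multiplicative methods for emission tomography have error $O(\log(n)/t)$ after $t$ iterations~\cite{zhao}, and a family of such methods has been analyzed as mirror descent~\cite{chuli}. The well-known exponential slowdowns of gradient descent~\cite{du} and softmax policy gradient~\cite{softmax} occur on non-convex problems. For SVM, exponential behavior is known for the regularization path~\cite{gjm}, which does not bound the cost of a single training run.

In this paper we show that the time can be exponential for both algorithms. Our example uses the linear kernel on non-negative data. Its margin is inverse polynomial in $n$, and its entries have $O(\log n)$ bits. From every start in $[1/n,n]^n$ the training error stays at least $1/5$ for $2^n$ iterations. We extend the example to soft margins with a large penalty, and to homogeneous polynomial kernels with the all-ones start. We then show that on separable data, for any non-negative kernel, a polynomially short run of MUNK does contain a good classifier. It is obtained by averaging logarithms of the two class sums.

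Two ideas come from earlier work. Chaining ever longer delays is the strategy of~\cite{du,softmax}. Following a trajectory from face to face through the logarithms of its negligible coordinates is familiar from diagonal linear networks~\cite{berthier,pesme}. What is new here is a way to make the denominators of the updates compound these delays on a convex problem, without exponentially small numbers in the input.

\section{Multiplicative updates}

Let $\bm{x}_1,\dots,\bm{x}_n$ have labels $y_i=\pm1$, which we also write as $\pm$. Let $K_{ij}=k(\bm{x}_i,\bm{x}_j)=\ip{\Phi(\bm{x}_i)}{\Phi(\bm{x}_j)}$, where $k\ge0$ and $K_{ii}>0$. As in~\cite{munk}, the hyperplane passes through the origin. The dual problem is to minimize
\[
S(\al)=\tfrac12\|\bm{w}\|^2-\sum_i\alpha_i,\qquad \bm{w}=\sum_i\alpha_iy_i\Phi(\bm{x}_i),
\]
over $\al\ge0$. Put $R^2=\max_iK_{ii}$. The \emph{margin} is the largest $\gamma$ for which some unit vector $\bm{w}'$ has $y_i\ip{\bm{w}'}{\Phi(\bm{x}_i)}\ge\gamma R$ for all $i$. We assume $\gamma>0$. The optimal value is then $S^*=-1/(2\gamma^2R^2)$.

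Define
\[
P_i=\sum_{y_j=y_i}K_{ij}\alpha_j,\qquad N_i=\sum_{y_j\ne y_i}K_{ij}\alpha_j,\qquad g_i=\frac{\partial S}{\partial\alpha_i}=P_i-N_i-1 .
\]
The \emph{score} of point $i$ is $y_i\ip{\bm{w}}{\Phi(\bm{x}_i)}=g_i+1$. A point with negative score is misclassified. Both algorithms start from $\al^0>0$ and replace $\alpha_i$ by $\mu_i\alpha_i$, where
\[
\mu_i=\frac{N_i+1}{P_i}\quad\text{(MUNK)},\qquad
\mu_i=\frac{1+\sqrt{1+4P_iN_i}}{2P_i}\quad\text{(\Mthree)}.
\]
An iteration of \Mthree{} updates all coefficients at once. An iteration of MUNK updates class $+$, and then updates class $-$ using the new values. We call the vector between these two updates the \emph{half-step}.

The next lemma collects what we need about the two rules. Its descent estimate uses the auxiliary functions of~\cite{leeseung,ssl}. Proofs that are not given in the text are in the appendix.

\begin{lemma}\label{lem:basic}
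Let $\vartheta=1$ for MUNK and $\vartheta=1/2$ for \Mthree. Evaluate $P_i,N_i,g_i$ at the moment when $\alpha_i$ is updated.
\begin{enumerate}
\item[(a)] $\max\{1/P_i,(N_i/P_i)^\vartheta\}\le\mu_i\le1/P_i+(N_i/P_i)^\vartheta$.
\item[(b)] $1-\mu_i=g_i/W_i$ for some $W_i\in[P_i,\,2P_i+|g_i|]$.
\item[(c)] No update of a class in MUNK, or of the whole vector in \Mthree, increases $S$. An iteration lowers $S$ by at least $\frac12\sum_i\alpha_iP_i(1-\mu_i)^2$.
\item[(d)] At all times $R^2\sum_i\alpha_i\le\Omega:=2/\gamma^2+R^2\sum_i\alpha_i^0/\gamma$.
\end{enumerate}
\end{lemma}

\section{A slow training set}

A tiny coefficient has almost no effect on the classifier. Its logarithm nevertheless keeps moving, at a rate of order $-g_i/P_i$ when this ratio is small. We make the classifier favor the two classes in turn, and we make $P_i$ much larger while point $i$ is on the wrong side. A coefficient then falls quickly while it is not needed and rises slowly while it is. Each reversal of the classifier waits for one coefficient to recover, so it takes much longer than the previous reversal.

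Let $m$ be a large integer and put $a=m^8$. We use five more parameters,
\[
m\ll1/\theta\ll\tau\ll\Lambda\ll B\ll1/\nu .
\]
Each is a sufficiently large, fixed, integer power of the one before it. The letter $C$ denotes constants that may change from line to line. In $m^{\pm C}$ the constant does \emph{not} depend on those five exponents, and $O^*(x)$ denotes a quantity of absolute value at most $m^Cx$.

Take non-negative vectors with disjoint supports,
\[
\bm{e}_1,\dots,\bm{e}_m,\ \bm{f}_\pm,\ \bm{d}_\pm,\qquad \bm{u},\ \bm{u}_\pm,\qquad \bm{v},\ \bm{v}',\ \bm{v}''.
\]
All are coordinate vectors except $\bm{d}_+$, which has two entries $m^{-2}$, and $\bm{d}_-$, which has two entries $m^{-1}$. Thus $\|\bm{d}_+\|^2=2/m^4$ and $\|\bm{d}_-\|^2=2/m^2$. Set
\[
c_0=m,\quad c_1=m+1,\quad c_r=2\ \ (r\ge2),\qquad
\beta_i=\sum_{r<i}c_r,\qquad D_i=-\sum_{r<i}(-1)^rc_r .
\]
Then $D_1=-m$, and $D_i=(-1)^i$ for $i\ge2$. Put $o_i=(1+D_i+1/a)/2$ and $y_i=(-1)^{i-1}$.

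The training set has five kinds of points. Below, $y$ ranges over $\pm$.
\begin{itemize}
\item The \emph{chain} $\bm{x}_1,\dots,\bm{x}_m$, with labels $y_i$:
\[
\bm{x}_i=\sum_{k\le i}c_{i-k}\bm{e}_k+(m^4-m^2)\beta_i(\bm{d}_++\bm{d}_-)+o_i\bm{d}_{y_i}+\bm{f}_{y_i}+\theta\bm{u}_{y_i}.
\]
These points cause the reversals.
\item The \emph{anchors} $\bm{p}_y=a\bm{f}_y+\bm{d}_y$, with label $y$, and $\bm{q}_y=a\bm{f}_y$, with label $-y$. They control the denominators.
\item The \emph{witnesses} $\bm{z}_y$, with label $y$, which are misclassified in turn:
\[
\bm{z}_+=8\sum_k\bm{e}_k+\bm{d}_++4\bm{d}_-+\bm{f}_++\theta\bm{u}_+,\qquad
\bm{z}_-=8\sum_k\bm{e}_k+2\bm{d}_++3\bm{d}_-+\bm{f}_-+\theta\bm{u}_- .
\]
\item The \emph{starters} $\bm{s}_y=\Lambda(\tau\bm{u}+\bm{u}_y)$, with label $y$. They push the chain and witness coefficients down at the beginning of the run.
\item A separate \emph{block}, which supplies errors while the starters act:
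\[
\bm{b}_+=B\bm{v}+\bm{v}',\qquad\bm{b}_-=B\bm{v},\qquad\bm{b}_0=B\bm{v}+m^7(\bm{v}'+\bm{v}''),
\]
with labels $+,-,-$.
\end{itemize}
All entries are non-negative. The chain, anchors and witnesses are the \emph{core points}. We write $\bm{x}^\circ$ for a core point with its $\theta\bm{u}_y$ term, if any, deleted.

The trajectory will visit the classifiers
\[
\hw^j=m^4\bm{d}_+-m^2\bm{d}_--\frac{\bm{f}_+-\bm{f}_-}{a}+\sum_{k\le j}y_k\bm{e}_k,\qquad j=0,1,\dots
\]
in order. At level $j$, the set $\cA_j$ of \emph{awake} points consists of the four anchors and $\bm{x}_1,\dots,\bm{x}_j$. The other core points are \emph{sleepers}. Let $Q_j$ be the Gram matrix of the vectors $y_i\bm{x}_i^\circ$, $i\in\cA_j$.

\begin{lemma}\label{lem:states}
For large $m$ and $0\le j\le m$ the following hold.
\begin{enumerate}
\item[(a)] Under $\hw^j$, every awake point has score $1$, and $\bm{x}_i$ has score $1+D_{i-j}$ for $i>j$. The witness of class $y_{j+1}$ has score $-6-1/a$, and the other has score $2-1/a$.
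\item[(b)] $Q_j$ is invertible and $\|Q_j^{-1}\|=O^*(1)$. Moreover $\hw^j=\sum_{i\in\cA_j}\hat\alpha^j_iy_i\bm{x}_i^\circ$ with all $\hat\alpha_i^j\ge1/m$.
\item[(c)] At $\hat\al^j$, sleepers of class $y_{j+1}$ have $P_i=(1+o(1))m^{12}$. The other sleepers have $P_i=(1+o(1))m^{10}$.
\item[(d)] If $\bm{w}=\sum_{i\in\cA_j}\alpha_iy_i\bm{x}_i^\circ$ and $\|\bm{w}-\hw^j\|\le1.1$, then $\alpha_i\ge1/(4m)$ for every chain point $i<j$, and $\alpha_{p_+}+\alpha_{p_-}\ge1$.
\end{enumerate}
\end{lemma}

By part (a), every point has score at least $1$ under
\[
\hw^m+(8/\theta)(\bm{u}_+-\bm{u}_-)-\bm{v}/B+2\bm{v}'-2\bm{v}''.
\]
This vector and all the points have length polynomial in $m$. Hence $1/\gamma$ is bounded by a polynomial in $m$.

\section{Exponential lower bound}

We analyze the example in a form that tolerates small changes to the kernel. Let $K$ be the linear kernel matrix of the $m+11$ points above.

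\begin{proposition}\label{prop:main}
Let $m$ be large. Suppose that $K\le K'\le(1+\nu)K$ entrywise and that $K'-K$ is positive semi-definite. Run MUNK or \Mthree{} with kernel matrix $K'$, from any start with entries in $[m^{-3},m^3]$. Then for every $0\le t\le(m/9)^m$:
\begin{enumerate}
\item[(i)] $\al^t$ and $\frac1{t+1}\sum_{l=0}^t\al^l$ each misclassify at least one of $\bm{z}_+,\bm{z}_-,\bm{b}_+,\bm{b}_-$;
\item[(ii)] $S(\al^t)\ge S^*/m^2$, where $S$ and $S^*<0$ refer to $K'$.
\end{enumerate}
\end{proposition}

The main result follows by repeating these four points.

\begin{theorem}\label{thm:lower}
For every sufficiently large $n$ there is a training set of $n$ non-negative vectors, with rational entries of $O(\log n)$ bits and margin at least $n^{-O(1)}$ under the linear kernel, that has the following property. Run MUNK or \Mthree{} from any $\al^0\in[1/n,n]^n$. Then for every $0\le t\le2^n$:
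\begin{enumerate}
\item[(i)] $\al^t$ and $\frac1{t+1}\sum_{l=0}^t\al^l$ each misclassify at least a fifth of the training set;
\item[(ii)] $S(\al^t)\ge S^*/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=n-4\lceil n/5\rceil-7$, and include $\lceil n/5\rceil$ copies of each of $\bm{z}_\pm,\bm{b}_\pm$. This gives $n$ points. Copies of a point receive equal multipliers, so the sum of their coefficients evolves as a single coefficient. These sums start in $[1/n,n^2]\subset[m^{-3},m^3]$. For large $n$ we have $(m/9)^m\ge2^n$ and $m^2\ge n$. Apply Proposition~\ref{prop:main} with $K'=K$.
\end{proof}

The theorem covers the all-ones start, and any random start supported in the stated range. The perceptron separates the same data after $n^{O(1)}$ corrections. The asymptotic bounds of~\cite{ssl,munk} are not contradicted, since they describe a neighborhood of the optimum.

\section{Soft margin and polynomial kernels}

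The soft margin algorithms clip each coefficient at the penalty parameter. By Lemma~\ref{lem:basic}(d), all coefficients in Theorem~\ref{thm:lower} stay below $\Omega/R^2=n^{O(1)}$. So do the optimal coefficients, whose sum is $1/(\gamma^2R^2)$. For any larger penalty the clipping never acts and $S^*$ is unchanged, so the theorem holds as stated.

The example also transfers to polynomial kernels. The case of degree one shows that it does not depend on the points having different lengths.

\begin{corollary}
Fix an integer $\kappa\ge1$ and the kernel $k(\bm{x},\bm{z})=\ip{\bm{x}}{\bm{z}}^\kappa$. For every large $n$ there is a training set of $n^{O(1)}$ non-negative vectors of equal length, with margin at least $n^{-O(1)}$, on which conclusions (i) and (ii) of Theorem~\ref{thm:lower} hold for all $t\le2^n$ from $\al^0=\bm{1}$. The exponents depend on $\kappa$.
\end{corollary}

\begin{proof}
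Let $H$ be a large prime, and identify the coordinates $k$ of the example with distinct elements of $\mathbb{F}_H$. Replace each of the $m+11$ points by a cluster of $H^2$ points with the same label, one for each affine map $\ell:\mathbb{F}_H\to\mathbb{F}_H$:
\[
\bm{x}_{i,\ell}=H^{-1/(2\kappa)}\Big(\sum_kx_{ik}^{1/\kappa}\,\bm{e}_{k,\ell(k)}+r_i\,\bm{e}'_{i,\ell}\Big).
\]
Here $\bm{e}_{k,l}$ and $\bm{e}'_{i,\ell}$ are new coordinate vectors. Choose $r_i\ge0$ so that all the vectors in parentheses have one length $\varrho$, polynomial in $m$ and independent of $H$.

Distinct affine maps agree in at most one place. For given $\ell$ and $k$, exactly $H-1$ other maps agree with $\ell$ at $k$. Therefore
\[
\sum_{\ell'}\ip{\bm{x}_{i,\ell}}{\bm{x}_{j,\ell'}}^\kappa=K_{ij}+\frac{G_{ij}^\kappa-K_{ij}}{H}=:K'_{ij},\qquad
G_{ij}=\sum_k(x_{ik}x_{jk})^{1/\kappa}+r_i^2\,[i=j].
\]
The matrix $G$ is a sum of non-negative positive semi-definite matrices of rank one. Expanding its entrywise power gives another such sum, in which some of the terms add up to $K$. So $K'-K$ is non-negative and positive semi-definite. It vanishes wherever $K$ does, and its entries are at most $\varrho^{2\kappa}/H$. The non-zero entries of $K$ are at least inverse polynomial. Thus a polynomially large $H$ gives $K'\le(1+\nu)K$.

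Repeat the clusters of $\bm{z}_\pm,\bm{b}_\pm$ as in Theorem~\ref{thm:lower}. From the all-ones start, the coefficients stay constant on each cluster and follow the iteration for $K'$. Scores are those for $K'$, and the objective is multiplied by $H^2$. So is its optimal value, because averaging over the symmetries $\ell\mapsto\ell+\ell_0$ does not increase a convex objective. The optimal value for $K'$ is at least that for $K$. The identity $S^*=-1/(2\gamma^2R^2)$ now gives the margin bound, and Proposition~\ref{prop:main} gives the rest.
\end{proof}

\section{Geometric averaging}

The usual classifier compares the two class sums
\[
F_y^t(\bm{z})=\sum_{y_j=y}\alpha_j^t\,k(\bm{x}_j,\bm{z}),\qquad y=\pm.
\]
Theorem~\ref{thm:lower} shows that comparing their last values, or their arithmetic means over time, can fail for exponentially long. We compare geometric means instead, and classify by the sign of
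\[
h_T(\bm{z})=\frac1T\sum_{t=0}^{T-1}\log\frac{1+2F_+^t(\bm{z})}{1+2F_-^t(\bm{z})}.
\]
The updates are unchanged. The price is that all $T$ iterates are kept and that $h_T$ is not linear in the feature space. As in boosting~\cite{adaboost}, the proof reads the accumulated vote on a point from its final weight.

\begin{theorem}\label{thm:upper}
Run MUNK with any non-negative kernel on data with margin $\gamma>0$. Let $\Omega$ be as in Lemma~\ref{lem:basic}(d). If
\[
T\ge4(\Omega+1)\log\frac{\Omega(\Omega+1)}{R^2\min_i\alpha_i^0},
\]
then $y_ih_T(\bm{x}_i)\ge1/(4(\Omega+1))$ for all $i$. For $\alpha_i^0=1/(nR^2)$ we have $\Omega\le3/\gamma^2$, and $T=O(\gamma^{-2}\log(n/\gamma))$ iterations suffice.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(d) gives $0\le F_y^t(\bm{x}_i)\le\Omega$ and $\alpha_i^T\le\Omega/R^2$. For $P>0$ and $0\le N\le\Omega$,
\[
\log\frac{P+1/2}{N+1/2}\ge\log\frac{P}{N+1}+\log\frac{N+1}{N+1/2}\ge\log\frac{P}{N+1}+\frac1{2(\Omega+1)}.
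\]
Apply this at $\bm{x}_i$ with $P=F^t_{y_i}$ and $N=F^t_{-y_i}$, and sum over $t<T$. If $y_i=+$, then $P/(N+1)=\alpha_i^t/\alpha_i^{t+1}$, and the logarithms telescope. If $y_i=-$, the update uses $F_+^{t+1}$ in place of $F_+^t$. Shifting this index costs at most $\log(\Omega+1)$ in total. In both cases
\[
Ty_ih_T(\bm{x}_i)\ge\frac{T}{2(\Omega+1)}-\log\frac{\alpha_i^T}{\alpha_i^0}-\log(\Omega+1)\ge\frac{T}{4(\Omega+1)}.\qedhere
\]
\end{proof}

For the data and starts of Theorem~\ref{thm:lower}, this $T$ is polynomial in $n$.

The classifier also generalizes. Suppose the points are drawn independently from a distribution on which $k(\bm{z},\bm{z})\le R^2$ and some fixed unit vector has score at least $\gamma R$ almost surely. The proofs above apply with these values of $R$ and $\gamma$. Take $\alpha_i^0=1/(nR^2)$, and put $\phi(x)=\log(1+2\max\{x,0\})$. Then $h_T$ lies in the convex hull of the functions
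\[
\phi(\ip{\bm{w}}{\Phi(\cdot)})-\phi(\ip{\bm{w}'}{\Phi(\cdot)}),\qquad\|\bm{w}\|,\|\bm{w}'\|\le\Omega/R .
\]
Since $\phi$ is $2$-Lipschitz, the contraction lemma bounds the Rademacher complexity $\mathfrak{R}_n$ of this class by $4\Omega/\sqrt n$. The standard margin bound~\cite[Ch.~5]{mohri} says that, for fixed $\rho>0$ and with probability at least $1-\delta$, every $h$ in the class with all $y_ih(\bm{x}_i)\ge\rho$ has error at most $2\mathfrak{R}_n/\rho+\sqrt{\log(1/\delta)/(2n)}$. For $T$ as in Theorem~\ref{thm:upper}, the error of $h_T$ is therefore $O\big((\gamma^{-4}+\sqrt{\log(1/\delta)})/\sqrt n\big)$.

\section{Conclusions}

The iterates of MUNK and \Mthree{} admit no guarantee polynomial in the sample size and inverse margin, either for the training error or for the objective. The cause is the changing denominator, which is also what frees these methods from a learning rate. For MUNK on separable data, geometric averaging restores a bound of perceptron type.

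Our example is a worst case with large polynomial exponents, and it says nothing against the speed observed on benchmark data. Theorem~\ref{thm:upper} covers the Gaussian kernel, but the lower bound does not. We leave that case open.

\section*{Appendix}

Parts A and B prove the two lemmas. Parts C to F prove Proposition~\ref{prop:main}.

\subsection*{A. Proof of Lemma~\ref{lem:basic}}

For MUNK, (a) and (b) are immediate, with $W=P$. For \Mthree, (a) follows from
\[
\max\{1,2\sqrt{PN}\}\le\sqrt{1+4PN}\le1+2\sqrt{PN}.
\]
The multiplier solves $P\mu-N/\mu=1$, so $g=(1-\mu)W$ with $W=P+N/\mu\ge P$. Hence $P|1-\mu|\le|g|$ and $N/\mu\le P\mu\le P+|g|$. This gives (b).

For (c), use $\mu_i\mu_j\le(\mu_i^2+\mu_j^2)/2$ within a class. Updating one class changes $S$ by at most
\[
\sum_{i\text{ in the class}}\alpha_i\big[\tfrac12P_i(\mu_i^2-1)-(N_i+1)(\mu_i-1)\big].
\]
Using also $\mu_i\mu_j\ge1+\log\mu_i+\log\mu_j$ across classes, a simultaneous update changes $S$ by at most
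\[
\sum_i\alpha_i\big[\tfrac12P_i(\mu_i^2-1)-N_i\log\mu_i-(\mu_i-1)\big].
\]
Each bracket is $P_i$-strongly convex in $\mu_i$ and vanishes at $\mu_i=1$. It is minimized by the MUNK or \Mthree{} multiplier, respectively. Its minimum is therefore at most $-\frac12P_i(1-\mu_i)^2$.

For (d), put $x=R^2\sum_i\alpha_i$, and let $x_0$ be its initial value. Pairing $\bm{w}$ with the separating unit vector gives $\|\bm{w}\|\ge\gamma R\sum_i\alpha_i$. So
\[
\tfrac12\gamma^2x^2-x\le R^2S(\al)\le R^2S(\al^0)\le\tfrac12x_0^2,
\]
and $x\le2/\gamma^2+x_0/\gamma$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:states}}

We have $\ip{\hw^j}{\bm{d}_y}=2y$ and $\ip{\hw^j}{\bm{f}_y}=-y/a$. Thus the anchors have score $1$, and $\bm{x}_i$ has score
\[
1+D_i+\sum_{k\le\min(i,j)}(-1)^{i-k}c_{i-k}.
\]
This equals $1$ if $i\le j$ and $1+D_{i-j}$ otherwise. Let $\sigma_j=\sum_{k\le j}y_k$, which is $0$ if $y_{j+1}=+$ and $1$ otherwise. The witnesses $\bm{z}_+$ and $\bm{z}_-$ have scores $8\sigma_j-6-1/a$ and $2-8\sigma_j-1/a$. This proves (a).

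Next let $\bm{w}=\sum_{i\in\cA_j}\alpha_iy_i\bm{x}_i^\circ$, and put
\[
\omega_k=y_k\ip{\bm{w}}{\bm{e}_k},\qquad
\lambda_y=\frac{y\ip{\bm{w}}{\bm{d}_y}}{\|\bm{d}_y\|^2},\qquad
\sigma=\sum_k\ip{\bm{w}}{\bm{e}_k}=\sum_{i=1}^jy_i\beta_i\alpha_i .
\]
Then $\omega_k=\sum_{i=k}^j(-1)^{i-k}c_{i-k}\alpha_i$. The series of this triangular Toeplitz system is
\[
\sum_r(-1)^rc_rz^r=\frac{(1-z)(m+(m-1)z)}{1+z}.
\]
By partial fractions, its reciprocal has coefficients
\[
\eta_r=\frac{2-m^{-1}(1/m-1)^r}{2m-1}\in\Big[\frac1m,\frac{1.1}m\Big].
\]
Comparing the components of $\bm{w}$ gives
\begin{align*}
\alpha_i&=\sum_{k=i}^j\eta_{k-i}\omega_k\qquad(1\le i\le j),\\
\alpha_{p_y}&=\lambda_y-y(m^4-m^2)\sigma-\sum_{i\le j,\ y_i=y}o_i\alpha_i,\\
\alpha_{q_y}&=\alpha_{p_y}+\frac1a\Big(\sum_{i\le j,\ y_i=y}\alpha_i-y\ip{\bm{w}}{\bm{f}_y}\Big).
\end{align*}
These formulas recover $\al$ from $\bm{w}$ by a linear map of norm $O^*(1)$. Hence $\|Q_j^{-1}\|=O^*(1)$. Also, the $j+4$ awake vectors form a basis of the span of $\bm{e}_1,\dots,\bm{e}_j,\bm{d}_\pm,\bm{f}_\pm$, which contains $\hw^j$.

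At $\hw^j$ we have $\omega_k=1$ for $k\le j$, $\lambda_+=m^4$, $\lambda_-=m^2$ and $\sigma=\sigma_j$. So the chain coefficients lie in $[1/m,1.1]$. Since $\sum_i|o_i|=O(m)$,
\[
\hat\alpha^j_{q_y}\ge\hat\alpha^j_{p_y}=
\begin{cases}m^4+O(m),&y=y_{j+1},\\ m^2+O(m),&y\ne y_{j+1}.\end{cases}
\]
This proves (b).

For a sleeper of class $y$, the coordinate $\bm{f}_y$ contributes $a\hat\alpha^j_{p_y}+O(m)$ to $P_i$. Since $\beta_i\le4m$, the sleeper's coefficients on $\bm{d}_\pm$ are $O(m^5)$, and those of the weighted sum of its class are $O(m^6)$. As $\|\bm{d}_\pm\|^2\le2/m^2$, these coordinates contribute $O(m^9)$. The remaining coordinates contribute $O(m^3)$. With $a=m^8$ this proves (c).

For (d), put $l=j-i+1\ge2$. The Cauchy--Schwarz inequality gives
\[
\alpha_i\ge(l-1.21\sqrt l)/m\ge1/(4m).
\]
In the same way all chain coefficients have absolute value at most $2$. The terms in $\sigma$ cancel in the sum $\alpha_{p_+}+\alpha_{p_-}$, which therefore equals $\lambda_++\lambda_-+O(m)=m^4+O(m^2)$. \qed

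\subsection*{C. Calm iterations}

From now on the kernel matrix is $K'$. It has the same zero entries as $K$. So the block evolves independently of the other points, and Lemma~\ref{lem:basic}(c) applies to each part separately. In C, D and E, the letter $S$ denotes the objective of the core points and starters. Put
\[
l_i=\sqrt{K'_{ii}},\qquad\xi_i=l_i\alpha_i,\qquad U=\max_y\xi_{s_y},\qquad S_j=-\tfrac12\|\hw^j\|^2 .
\]
Note that $S_j=S_{j-1}-\frac12$. The \emph{depth} of a point is $\log(\theta/\alpha_i)$.

The anchor $\bm{q}_y$ has zero kernel with every other point of its class. Since $\mu\ge1/P$,
\begin{equation}\label{eq:q}
\alpha_{q_y}\ge1/(2a^2)\quad\text{and}\quad P_{q_y}\ge1\qquad\text{for }t\ge1.
\end{equation}

\paragraph{Bounds from the objective.}
Suppose that $U\le1/\tau$ and that the witness coefficients are at most $1$. Let $\Sigma$ be the total coefficient of the chain and anchors. Pair the weight vector with $\hw^m$, and use Lemma~\ref{lem:states}(a) and $K'-K\succeq0$. This gives
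\begin{equation}\label{eq:coercive}
S\ge\frac{\max\{\Sigma-14,0\}^2}{2\|\hw^m\|^2}-\Sigma-3 .
\end{equation}
Thus $S\ge-m^C$, and an upper bound $S\le m^C$ implies $\Sigma=O^*(1)$.

Suppose now that $U\le1/\tau$, that the coefficients on $\cA_j$ are $O^*(1)$, and that those of the sleepers are $O^*(\theta)$. Put $\bm{w}=\sum_{i\in\cA_j}\alpha_iy_i\bm{x}_i^\circ$. By Lemma~\ref{lem:states}(a), $\sum_{i\in\cA_j}\alpha_i=\ip{\bm{w}}{\hw^j}$. The sleepers, the starters, the terms $\theta\bm{u}_y$ and the difference $K'-K$ each contribute $O^*(\theta)$ to $S$, and to $P_i$ and $N_i$ for core points. So for every core point,
\begin{equation}\label{eq:approx}
\begin{gathered}
S=S_j+\tfrac12\|\bm{w}-\hw^j\|^2+O^*(\theta),\\
g_i=y_i\ip{\bm{x}_i^\circ}{\bm{w}}-1+O^*(\theta),\qquad P_i,N_i=O^*(1).
\end{gathered}
\end{equation}
In particular, on $\cA_j$,
\begin{equation}\label{eq:linear}
\al-\hat\al^j=Q_j^{-1}\bm{g}+O^*(\theta).
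\end{equation}

\paragraph{Small decreases.}
Call an iteration \emph{calm} if it lowers $S$ by at most $\theta^3$. Consider a calm iteration in which \eqref{eq:approx} holds, also at the half-step, and in which $P_i\ge m^{-C}$ on $\cA_j$. By Lemma~\ref{lem:basic}(c),
\[
\alpha_iP_i(1-\mu_i)^2\le2\theta^3 .
\]
Since $P_i\ge K'_{ii}\alpha_i\ge\alpha_i$, each core coefficient changes by at most $\sqrt2\,\theta^{3/2}$. So the gradients of core points at the start and at the half-step differ by $O^*(\theta)$. By Lemma~\ref{lem:basic}(b), each awake point with $\alpha_i>\theta$ has $g_i=O^*(\theta)$. Now \eqref{eq:linear} has two consequences.
\begin{itemize}
\item[(C1)] If all awake coefficients exceed $\theta$, then $\al=\hat\al^j+O^*(\theta)$ on $\cA_j$, also at the half-step, and $S\le S_j+\sqrt\theta$. We call such a calm iteration \emph{regular}.
\item[(C2)] If exactly one awake coefficient $\alpha_i$ is at most $\theta$, then $\mu_i\ge1+m^{-C}$.
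\end{itemize}
For (C2), row $i$ of \eqref{eq:linear} gives $(Q_j^{-1})_{ii}\,g_i\le-1/m+O^*(\theta)$. Since $0<(Q_j^{-1})_{ii}\le m^C$, we get $g_i\le-m^{-C}$, and Lemma~\ref{lem:basic}(b) applies.

\subsection*{D. The beginning of the run}

Here the sleepers are those of level $0$, namely the chain and the witnesses.

\begin{lemma}\label{lem:start}
There is a time $1\le t_0\le\Lambda$ at which $S\le S_0+\sqrt\theta$ and every sleeper has depth in $[\tau^2,\sqrt m\,\tau^2]$. For all $t\ge t_0$ we have $U\le1/\tau$. For $t\le t_0$ every sleeper has $P_i\le\Lambda^2$.
\end{lemma}

\begin{proof}
\emph{Pairs.} Let $i,i'$ have opposite labels and $K'_{ii'}\le(1-\zeta)l_il_{i'}$. Suppose that other points contribute at most $E$ to each of $N_i$ and $N_{i'}$. Lemma~\ref{lem:basic}(a), the bound $P_i\ge l_i^2\alpha_i$ and the arithmetic--geometric mean inequality give
\[
\xi_i^{\rm new}\le(1-\vartheta)\xi_i+\vartheta(1-\zeta)\xi_{i'}+(E+1)/l_i .
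\]
So for either algorithm, over one iteration,
\begin{equation}\label{eq:pair}
\max(\xi_i,\xi_{i'})^{\rm new}\le(1-\zeta/2)\max(\xi_i,\xi_{i'})+\frac{2(E+1)}{\min(l_i,l_{i'})}.
\end{equation}
For the starters we may take $E=0$ and $\zeta=1/(2\tau^2)$. Hence
\begin{equation}\label{eq:fade}
U^{t+l}\le e^{-l/(4\tau^2)}U^t+8\tau^2/\Lambda\qquad\text{for all }t,l\ge0 .
\end{equation}
Initially both $\xi_{s_y}$ lie in $[\Lambda,\Lambda^2/4]$.

For the pair $\bm{p}_y,\bm{q}_y$ we may take $\zeta=m^{-21}$, and only sleepers contribute to $E$. So as long as the sleeper coefficients have stayed at most $m^3$, the anchor coefficients are $O^*(1)$. A sleeper has zero kernel with the starter of the opposite class. During this time every sleeper therefore has $N_i=O^*(1)$ and $P_i\le\Lambda^2$.

\emph{The sleepers sink.} Let $t'$ be the first time with $\min_y\xi_{s_y}<\tau^2$. By \eqref{eq:fade}, $1\le t'\le8\tau^2\log\Lambda+1$. For $t<t'$, the starter of class $y$ contributes at least $\theta\xi_{s_y}/(2\tau)\ge\sqrt\tau$ to $P_i$ for each sleeper of that class. By Lemma~\ref{lem:basic}(a) and induction over the updates, every sleeper has
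\begin{equation}\label{eq:sink}
\mu_i\le\tau^{-1/5}\qquad\text{for }t<t'.
\end{equation}
In particular, sleeper coefficients are at most $\theta$ for $1\le t\le t'$.

For $t<t'$ we also have $P_{s_y}\le l_{s_y}(\xi_{s_y}+1)$ and $N_{s_y}\ge(1-2/\tau^2)\,l_{s_y}\xi_{s_{-y}}$. So each update of a starter satisfies
\[
(1-3/\tau^2)\,\xi_{s_y}^{1-\vartheta}\xi_{s_{-y}}^{\vartheta}\le\xi_{s_y}^{\rm new}\le\xi_{s_y}^{1-\vartheta}\xi_{s_{-y}}^{\vartheta}+1/\Lambda .
\]
An iteration thus multiplies $\min_y\xi_{s_y}$ by at least $e^{-7/\tau^2}$, which gives $t'\ge\frac18\tau^2\log\Lambda$. The same bounds show that, for both algorithms, the two values are within a factor $2$ of each other after each such iteration. Hence $U^{t'}\le2\tau^2$. Put $t''=t'+\lceil16\tau^2\log\tau\rceil$. By \eqref{eq:fade}, $U\le1/\tau$ for all $t\ge t''$.

\emph{They stay down.} We have $\alpha_{p_y}^{\rm new}\ge\alpha_{p_y}/P_{p_y}$, so $\alpha^1_{p_y}\ge m^{-C}$. While the sleeper coefficients are at most $\theta$, we have $P_{p_y}\le2a^2\alpha_{p_y}+O^*(\theta)$. By induction, each later value of $\alpha_{p_y}$ is then at least $1/(3a^2)$. A sleeper of class $y$ has $P_i\ge a\alpha_{p_y}$, so its multiplier is at most $m^C$.

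By \eqref{eq:sink}, each depth at time $t'$ is at least $\frac1{50}\tau^2\log\tau\log\Lambda$. From $t'$ to $t''+\tau+1$ it can fall by at most $18C\tau^2\log\tau\log m$. Since $\log\Lambda$ is an arbitrarily large fixed multiple of $\log m$, induction shows that all depths stay above $\tau^2$ on this interval.

\emph{The anchors settle.} On $[t'',t''+\tau+1]$ the estimates \eqref{eq:approx} hold with $j=0$, so $|S|=O^*(1)$. At most $O^*(\theta^{-3})<\tau$ of these iterations fail to be calm. Choose $t_0\in[t'',t''+\tau]$ at which a calm iteration begins. All four anchors have $\alpha_i,P_i\ge m^{-C}$, so (C1) gives $S\le S_0+\sqrt\theta$.

Finally, sleepers have $\mu_i\ge1/P_i\ge\Lambda^{-2}$ before $t_0$. Their depths at $t_0$ are therefore at most $2t_0\log\Lambda+3\log m=O(\tau^2\log^2m)$. This is below $\sqrt m\,\tau^2$ for large $m$.
\end{proof}

\subsection*{E. The phases}

We construct times $t_0<t_1<\dots<t_m$ and numbers $L_j\ge(m/9)^j\tau^2$ such that the following hold at time $t_j$.
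\begin{itemize}
\item[(I1)] $S\le S_{\max(j-1,0)}+\sqrt\theta$. If $j\ge1$, then $\theta<\alpha_j\le\sqrt\theta$.
\item[(I2)] The level $j$ sleepers of class $y_{j+1}$ have depths in $[L_j,\sqrt m\,L_j]$. The other level $j$ sleepers have depths in $[\tau^2/2,\sqrt m\,L_j]$.
\end{itemize}
Lemma~\ref{lem:start} gives both for $j=0$, with $L_0=\tau^2$. Assume them for some $j<m$. Let $t_{j+1}$ be the first later time at which a level $j$ sleeper has coefficient greater than $\theta$. We will see that it is finite. \emph{Phase $j$} consists of the iterations that begin at times $t_j\le t<t_{j+1}$. The constants below do not depend on $j$.

\paragraph{Step 1: bounds throughout the phase.}
At the beginning of each iteration, the sleeper coefficients are at most $\theta$. By monotonicity, (I1) and \eqref{eq:coercive}, the awake coefficients are $O^*(1)$. So \eqref{eq:approx} holds. Since $S\le S_j+\frac12+\sqrt\theta$,
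\begin{equation}\label{eq:ball}
\|\bm{w}-\hw^j\|\le1.1 .
\end{equation}
Every core point of class $y$, except $\bm{q}_{-y}$, is entrywise at least $\bm{d}_y$. For such a point,
\[
P_i\ge y\ip{\bm{w}}{\bm{d}_y}\ge2-1.1\|\bm{d}_y\|\ge1 .
\]
Together with \eqref{eq:q} and Lemma~\ref{lem:basic}(a), this puts all core multipliers in $[m^{-C},m^C]$. At a half-step the sleeper coefficients are therefore $O^*(\theta)$, and the same reasoning applies there. They are also $O^*(\theta)$ at the end of the iteration.

\paragraph{Step 2: at most one awake coefficient is at most $\sqrt\theta$.}
For $j=0$ there is none, because (I1) and \eqref{eq:approx} give $\al=\hat\al^0+O^*(\theta^{1/4})$ on $\cA_0$. Let $j\ge1$. By \eqref{eq:q}, \eqref{eq:ball} and Lemma~\ref{lem:states}(d), the only candidates are $\bm{x}_j$ and one of $\bm{p}_\pm$. Suppose $\alpha_j\le\sqrt\theta$. Setting $\alpha_j$ to zero changes $S$ by $O^*(\sqrt\theta)$. Apply \eqref{eq:approx} at level $j-1$ to the resulting vector, and use (I1). This gives $\al=\hat\al^{j-1}+O^*(\theta^{1/4})$ on $\cA_{j-1}$. All these coefficients exceed $1/(2m)$, which proves the claim.

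\paragraph{Step 3: few iterations are not regular.}
Since $|S|=O^*(1)$, only $O^*(\theta^{-3})$ iterations of the phase fail to be calm. Consider
\[
\Psi=\sum_{i\in\cA_j}\max\{0,\log(2\theta/\alpha_i)\}\ge0 .
\]
By (I1) and Step 2, $\Psi\le\log2$ at time $t_j$. An iteration that is not calm raises $\Psi$ by $O^*(1)$, by Step 1. Before and after a regular iteration, $\Psi=0$ by (C1).

In a calm iteration that is not regular, exactly one awake coefficient is at most $\theta$, and the others exceed $\sqrt\theta$. The others stay above $2\theta$, while the small one grows as in (C2). So $\Psi$ falls by at least $m^{-C}$.

It follows that only $O^*(\theta^{-3})$ iterations of the phase are not regular. By Step 1, the absolute changes that they make to any sleeper's depth add up to $O^*(\theta^{-3})\le\tau$.

\paragraph{Step 4: the length of the phase.}
In a regular iteration, (C1) and Lemma~\ref{lem:states}(a,c) determine $g_i$ and $P_i$ for every sleeper, up to factors $1+o(1)$. By Lemma~\ref{lem:basic}(b), its depth changes by $-\log\mu_i=(1+o(1))g_i/W_i$, where $P_i\le W_i\le(2+o(1))P_i$. With $r=m^{-10}$ this gives the following.
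\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}\hline
Sleeper & $g_i$ & $P_i$ & Change in depth\\\hline
$\bm{x}_{j+1}$ & $-m$ & $m^{12}$ & loss between $r/(3m)$ and $2r/m$\\\hline
others of class $y_{j+1}$ & $-1$ or $-7$ & $m^{12}$ & loss between $0$ and $8r/m^2$\\\hline
class $-y_{j+1}$ & $1$ & $m^{10}$ & gain between $r/3$ and $2r$\\\hline
\end{tabular}
\end{center}

Let $X$ be $r$ times the number of regular iterations in the phase. The depth of $\bm{x}_{j+1}$ is non-negative before $t_{j+1}$. So $(X-r)/(3m)\le\sqrt m\,L_j+\tau$, and
\[
X\le4m^{3/2}L_j .
\]
In particular the phase is finite. At any time up to $t_{j+1}$, the other sleepers of class $y_{j+1}$ have lost at most
\[
8X/m^2+\tau\le32L_j/\sqrt m+\tau\le L_j/2 .
\]
Those of class $-y_{j+1}$ have lost at most $\tau$. By (I2), all of these keep positive depth. So the phase ends because $\bm{x}_{j+1}$ reaches negative depth. This requires $2X/m\ge L_j-\tau$, and hence
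\[
X\ge mL_j/3 .
\]

Put $L_{j+1}=X/3\ge mL_j/9$. At time $t_{j+1}$, the sleepers of class $y_{j+2}=-y_{j+1}$ have depths in
\[
\big[\tau^2/2+X/3-\tau,\ \sqrt m\,L_j+2X+\tau\big]\subset[L_{j+1},9L_{j+1}].
\]
The remaining sleepers of class $y_{j+1}$ have depths in $[L_j/2,\sqrt m\,L_j+\tau]$. This proves (I2) for $j+1$. The phase contains a regular iteration, so $S\le S_j+\sqrt\theta$ at its end. By Step 1, $\theta<\alpha_{j+1}\le m^C\theta\le\sqrt\theta$ at that time. This proves (I1) and completes the induction.

The last phase alone has at least $3L_m/r$ iterations. Therefore $t_m>(m/9)^m$.

\subsection*{F. Errors and objective}

\paragraph{Late times.}
Let $t_0\le t<t_m$, and let $j$ be the current phase. Under $\hw^j$, the scores of the two witnesses add up to $-4-2/a$. Also
\[
\bm{z}_+^\circ-\bm{z}_-^\circ=\bm{f}_+-\bm{f}_--\bm{d}_++\bm{d}_-
\]
has length at most $1.5$. By \eqref{eq:approx} and \eqref{eq:ball}, their scores under $\al^t$ add up to at most $-4+1.65+O^*(\theta)\le-2$.

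\paragraph{Early times.}
All kernel entries within the block lie in $[B^2,(1+\epsilon)B^2]$, where $\epsilon=4m^{14}/B^2$. For both rules, multiplying $P$ or $N$ by a factor in $[1,1+\epsilon]$ changes $\log\mu$ by at most $\epsilon$. So in $B$ iterations the ratio $\alpha_{b_-}/\alpha_{b_0}$ grows by a factor at most $e^{2\epsilon B}\le2$. It is therefore at most $2m^6$ for $t\le B$.

Write $A_+=\alpha_{b_+}$ and $A_-=\alpha_{b_-}+\alpha_{b_0}$. Lemma~\ref{lem:basic}(a) gives
\[
A_+^{\rm new}\le(1+\epsilon)\big(B^{-2}+A_+^{1-\vartheta}A_-^\vartheta\big),\qquad
A_-^{\rm new}\ge\frac{\max\{B^{-2},\,A_-^{1-\vartheta}A_+^\vartheta\}}{1+\epsilon}.
\]
For MUNK, the second inequality uses the updated $A_+$. In both cases $A_+\le3A_-$ after every iteration. Hence $\alpha_{b_+}\le9m^6\alpha_{b_0}$ for $1\le t\le B$, and this also holds at $t=0$. For $0\le t\le B$, the scores of $\bm{b}_+$ and $\bm{b}_-$ thus add up to
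\[
\alpha_{b_+}-m^7\alpha_{b_0}+O(\nu B^2m^6\alpha_{b_0})<0 .
\]

\paragraph{Proof of (i).}
Since $t_0\le B$, the two ranges cover every $t<t_m$. This proves the claim for $\al^t$. Scores are linear in $\al$, so for $t\le B$ the running average also misclassifies one of $\bm{b}_\pm$. Now let $B<t<t_m$. By Lemma~\ref{lem:start}, each witness has score at most $\Lambda^2$ before $t_0\le\Lambda$. The total of both witness scores over times $0,\dots,t$ is therefore at most $2\Lambda^3-2(B-\Lambda)<0$. So the running average misclassifies one of $\bm{z}_\pm$.

\paragraph{Proof of (ii).}
Let $S$ again include the block. The vector $-\bm{v}/B+2\bm{v}'-2\bm{v}''$ has length at most $3$ and gives all three block points score $1$. So the block contributes at least $-9/2$ to $S$. By \eqref{eq:coercive} at time $t_m-1$ and monotonicity, $S(\al^t)\ge-m^C$ for all $t<t_m$.

Now give coefficient $\theta^{-2}$ to $\bm{z}_\pm$ and $\bm{p}_\pm$, coefficient $(1+1/a)\theta^{-2}$ to $\bm{q}_\pm$, and zero to all other points. All core coordinates cancel, and the weight vector for $K$ is $\theta^{-1}(\bm{u}_+-\bm{u}_-)$. The objective for $K'$ is at most $\theta^{-2}-6\theta^{-2}+O^*(\nu\theta^{-4})$. Hence $S^*\le-\theta^{-2}$, and
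\[
S(\al^t)\ge-m^C\ge-\theta^{-2}/m^2\ge S^*/m^2 .
\]
This completes the proof of Proposition~\ref{prop:main}. \qed

\end{document}
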